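# Which Symmetries Are Compatible with Deformation Stability? A Classification Through Equivariant Kernel Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, for every group of affine maps $G=\mathbb R^d\rtimes H$, exactly what a continuous representation of $L^2$ signals can retain if it is $G$-equivariant and stable to diffeomorphisms. The group acts on the features by isometries, and no architecture is assumed. Unless $H$ preserves the angles of some inner product, the representation depends only on histograms of pixel values along an explicit family of parallel subspaces. For the affine and Lorentz groups, or for the single planar map $\mathrm{diag}(2,1/2)$, it cannot tell an image from any shuffle of its pixels. The obstruction has quantitative forms for approximate equivariance and for band-limited signals. For every closed angle-preserving $H$, we construct a convolutional kernel network that is invariant, separates all orbits, and is Lipschitz with respect to the pointwise distance of the velocity gradient of the deformation from the Lie algebra of $H$.

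## 1. Introduction

Two geometric priors guide the design of convolutional neural networks (CNNs). A representation should respect a group of symmetries, and it should change little when its input is slightly deformed. Together they are the starting point of geometric deep learning (Bronstein et al., 2021).

The first prior leads to group equivariant CNNs (Cohen & Welling, 2016). These have been extended well beyond rotations, to affine maps (MacDonald et al., 2022) and to the Poincaré group (Zhdanov et al., 2024).

The second prior was formalized by Mallat (2012). Bietti & Mairal (2019) established it for convolutional kernel networks (CKNs), where the norm of a reproducing kernel Hilbert space (RKHS) controls the stability of every predictor. Roy Chowdhury (2024) constructs equivariant CKNs, states a stability bound on semi-direct products $\mathbb R^d\rtimes H$, and suggests that the analysis extends to any group. In all the examples there, $H$ is compact. The experiments also show equivariant CKNs to be more stable than ordinary ones, although the bounds have the same form.

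In this paper we ask for which groups the two priors can hold together, and whether symmetry can provably improve stability. The answer to both questions depends on whether $H$ is conformal.

**Contributions.**

- We identify the information available to stable equivariant representations for every subgroup $H\subseteq GL(d)$, and show that one kernel network retains all of it (Theorem 2.1).
- For non-conformal $H$, a stable representation that separates two unit signals with the same histograms by a margin $M$ violates equivariance by at least $4^{-d}M$, whatever its stability constants (Theorem 3.5). If $H$ also preserves volume, an equivariant representation that sees more than histograms is, in order of magnitude, as unstable on band-limited signals as raw pixels (Theorem 3.7).
- For closed conformal $H$, we build a complete invariant CKN whose stability bound ignores every local motion tangent to $G$ (Theorem 4.3). For planar similarities it is Lipschitz with respect to $\log K$ under all $K$-quasiconformal maps (Corollary 4.4).

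### 1.1 Related works

Stability has been studied for particular networks with translation, rotation and scale symmetry (Mallat, 2012; Sifre & Mallat, 2013; Bietti & Mairal, 2019; Gao et al., 2022; Roy Chowdhury, 2024). All these groups are conformal, and the bounds involve the full gradient of the deformation. Bruna et al. (2013) proposed measuring a deformation by its distance to the group. Wiatowski & Bölcskei (2018) obtain stability from band-limitation alone, with a constant linear in the bandwidth.

Two negative results are closest to ours. Getter & Trapasso (2026) prove instability of scattering networks built on anisotropic wave packets, and find the Sobolev regularity that restores stability. Their obstruction concerns a family of filter banks, whereas ours follows from the symmetry alone. Sergeant-Perthuis et al. (2022) show that Lipschitz operators commuting exactly with all diffeomorphisms are pointwise. We need exact commutation with only one matrix, together with the usual approximate commutation with deformations (Corollary 3.6).

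The conjugation argument in Lemma 3.3 is a form of the phenomenon of Mautner (1957). Separating orbits through distributions of filter responses is an idea found in Anselmi et al. (2016) and Raj et al. (2017). Vector fields of bounded conformal strain were studied by Reimann (1976). The harmonic analysis we use is stated in Appendix A.

## 2. Stable Group Equivariant Representations

**Signals and group action.** Let $d\ge2$, let $E\neq0$ be a real separable Hilbert space, and put $\mathcal X=L^2(\mathbb R^d,E)$. Let $H$ be any subgroup of $GL(d)$, and let $\pi$ be an orthogonal representation of $H$ on $E$. An element $g=(b,h)$ of $G=\mathbb R^d\rtimes H$ acts isometrically by
$$L_gx(u)=|\det h|^{-1/2}\,\pi(h)\,x\big(h^{-1}(u-b)\big).\tag{1}$$
This covers images, where $\pi$ is trivial. It also covers signals in $L^2(G)$, where $E$ is an $L^2$ space on $H$. We write $T_b=L_{(b,I)}$ and $L_h=L_{(0,h)}$, so that $L_hT_b=T_{hb}L_h$.

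**Equivariance.** A map $\Phi$ from $\mathcal X$ to a normed space is *equivariant* if $\Phi(L_gx)=L'_g\Phi(x)$ for some isometries $L'_g$. Invariant maps are included.

**Stability.** A deformation is a bounded $C^1$ map $\tau:\mathbb R^d\to\mathbb R^d$ with $\|\nabla\tau\|_\infty\le1/2$. It acts by $L_\tau x(u)=x(u-\tau(u))$. We call $\Phi$ *stable* if, for some constants $C_1,C_2$ and all $x,\tau$,
$$\|\Phi(L_\tau x)-\Phi(x)\|\le\big(C_1\|\nabla\tau\|_\infty+C_2\|\tau\|_\infty\big)\|x\|.\tag{2}$$
We call $\Phi$ *admissible* if it is continuous, equivariant and stable. A change of variables gives
$$\|L_\tau x\|\le2^{d/2}\|x\|,\qquad\big|\|L_\tau x\|-\|x\|\big|\le C\|\nabla\tau\|_\infty\|x\|.\tag{3}$$

**Geometry of the group.** We call $H$ *bounded* if $\sup_H\|h\|<\infty$, and *conformal* if $\sup_H\|h\|\|h^{-1}\|<\infty$. A bounded group preserves an inner product. Applying this to the matrices $h/|\det h|^{1/d}$ shows that $H$ is conformal exactly when it is conjugate to a subgroup of $CO(d)=\{tk:t>0,\ k\in O(d)\}$. Define
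$$W_H=\Big\{\xi\in\mathbb R^d:\ \sup_{h\in H}|h^\top\xi|<\infty\Big\}^{\perp}.$$
By duality, $W_H$ is the smallest $H$-invariant subspace $W$ such that $H$ acts on $\mathbb R^d/W$ as a bounded group.

**Histograms.** For a subspace $W$, let $p$ be the orthogonal projection onto $W^\perp$. The *$W$-histogram* of $x$ is the measure on $W^\perp\times(E\setminus\{0\})$ given by
$$\nu_x^W(A)=\int 1_A\big(pu,x(u)\big)\,|x(u)|^2\,du.$$
Its mass is $\|x\|^2$. Two signals have the same $W$-histogram when their nonzero values have the same distribution on almost every translate of $W$. Thus $\nu_x^{0}$ determines $x$, while $\nu_x^{\mathbb R^d}$ contains no spatial information.

**Theorem 2.1 (Classification).** *Write $x\sim y$ if $\Phi(x)=\Phi(y)$ for every admissible $\Phi$.*

*(a) If $H$ is bounded, then $x\sim y$ if and only if $x=y$.*

*(b) If $H$ is conformal and unbounded, then $x\sim y$ if and only if $y$ is a translate of $x$.*

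*(c) If $H$ is not conformal, then $W_H\ne0$, and $x\sim y$ if and only if $\nu_x^{W_H}=\nu_y^{W_H}$.*

*If only maps with $C_2=0$ are allowed, then $x\sim y$ means that $y$ is a translate of $x$ when $H$ is conformal, and that $\nu_x^{\mathbb R^d}=\nu_y^{\mathbb R^d}$ otherwise.*

*In every case the class considered contains a single non-expansive map $\Phi$ into an RKHS such that $\Phi(x)=\Phi(y)$ if and only if $x\sim y$.*

*Proof.* We first check that the identifications are forced. For non-conformal $H$ this is Theorem 3.5. If $C_2=0$, constant fields $\tau$ in (2) give translation invariance. In case (b), some $h\in H$ satisfies $h^n\to0$, and
$$\|\Phi(T_bx)-\Phi(x)\|=\|\Phi(T_{h^nb}L_{h^n}x)-\Phi(L_{h^n}x)\|\le C_2|h^nb|\,\|x\|\to0.$$
Maps making no further identifications are given by Proposition 4.1, with $W=W_H$ or $W=\mathbb R^d$, and by Theorem 4.3(iv). Note that $W_H=0$ exactly when $H$ is bounded. ∎

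In particular, a signal-preserving equivariant CKN can satisfy the stability bound of Roy Chowdhury (2024) only if $H$ is bounded.

### 2.1 Examples

**Affine and Lorentz equivariance.** We have $W_H=\mathbb R^d$ for $SL(d)$, $GL(d)$, the Lorentz group, the shearlet group, and the planar group generated by $\mathrm{diag}(2,1/2)$. An admissible representation then takes the same value on all binary shapes of equal volume.

**Slant equivariance.** If $H$ is generated by $(u_1,u_2)\mapsto(u_1+u_2,u_2)$, then $W_H$ is the horizontal axis. Only the histogram of each row survives.

**Galilean equivariance.** For videos with the boosts $(u,t)\mapsto(u+ct,t)$, the subspace $W_H$ is the image plane. Only the histogram of each frame survives.

**Rigid motions and similarities.** These groups are conformal, and Section 4 gives complete stable invariants for them.

## 3. Stability Analysis for Non-conformal Groups

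Let $H$ be non-conformal, and let $\Phi$ be continuous and stable. We do not assume equivariance. Put $\rho(x,y)=\|\Phi(x)-\Phi(y)\|$, and define the equivariance defect
$$\varepsilon=\sup_{h\in H}\ \sup_{\|x\|,\|y\|\le1}\big|\rho(L_hx,L_hy)-\rho(x,y)\big|.$$
We want to bound the sensitivity to shuffles along a subspace $W$,
$$\beta(W)=\sup\big\{\rho(x,y):\ \|x\|\le1,\ \nu_x^W=\nu_y^W\big\},$$
which is nondecreasing in $W$.

A *mosaic* is a finite sum $\sum_{j=0}^{m-1}x_j$ of bounded signals with pairwise disjoint compact supports. A *$W$-pair* consists of two mosaics $\sum_jx_j$ and $\sum_jT_{w_j}x_j$ with all $w_j\in W$. Its members have the same $W$-histogram.

**Lemma 3.1.** *$\beta(W)$ is the supremum of $\rho$ over $W$-pairs of norm at most one.*

*Proof.* Let $\nu_x^W=\nu_y^W$. By continuity and rescaling, it suffices to approximate $(x,y)$ by $W$-pairs. Choose a Borel map $q:E\to E$, with finitely many values and vanishing near $0$, such that $q\circ x$ and $q\circ y$ are close to $x$ and $y$. Write
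$$q\circ x=\sum_kc_k1_{A_k},\qquad q\circ y=\sum_kc_k1_{B_k}$$
with distinct $c_k\ne0$. Equality of histograms gives $|A_k\cap p^{-1}F|=|B_k\cap p^{-1}F|<\infty$ for every Borel $F\subseteq W^\perp$.

Take a fine dyadic grid adapted to $W\oplus W^\perp$. Let $A_k'$ be the union of the cubes more than half filled by $A_k$, and define $B_k'$ likewise. Call the cubes with a common projection to $W^\perp$ a column. In each column, discard surplus cubes until $A_k'$ and $B_k'$ have equally many. The discarded volume is at most $|A_k\triangle A_k'|+|B_k\triangle B_k'|$, which tends to zero with the mesh. Match the remaining cubes within columns and shrink them slightly. ∎

The next lemma is our only use of stability.

**Lemma 3.2 (Small moves).** *Let $x_n=\sum_{j<m}x_{n,j}$ have norm at most one, with pieces whose compact supports are at mutual distance at least $\Delta_n$. Let $|b_{n,j}|=O(\delta_n)$. If $\delta_n/\Delta_n\to0$ and $C_2\delta_n\to0$, then*
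$$\rho\Big(x_n,\sum_jT_{b_{n,j}}x_{n,j}\Big)\to0.$$

*Proof.* Choose smooth cutoffs $0\le\chi_{n,j}\le1$ with disjoint compact supports, equal to one within distance $\Delta_n/8$ of $\operatorname{supp}x_{n,j}$, and with gradients $O(1/\Delta_n)$. The field $\tau_n=\sum_j\chi_{n,j}b_{n,j}$ has $\|\tau_n\|_\infty=O(\delta_n)$ and $\|\nabla\tau_n\|_\infty=O(\delta_n/\Delta_n)$.

For large $n$, the map $\mathrm{id}-\tau_n$ is a bijection that translates $\operatorname{supp}x_{n,j}+b_{n,j}$ onto $\operatorname{supp}x_{n,j}$. Hence $L_{\tau_n}x_n=\sum_jT_{b_{n,j}}x_{n,j}$, and (2) applies. ∎

**Lemma 3.3 (Sliding slabs).** *There are orthogonal unit vectors $a,\xi$ with the following property. Let $\|x\|\le1$, let $A_0,\dots,A_{m-1}$ be a Borel partition of $\mathbb R$, and put $x_j(u)=1_{A_j}(\xi\cdot u)\,x(u)$. Then for all real numbers $s_j$,*
$$\rho\Big(x,\sum_jT_{s_ja}x_j\Big)\le\varepsilon.$$

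*Proof.* Choose $h_n\in H$ with $\|h_n\|\|h_n^{-1}\|\to\infty$. Replacing $h_n$ by its inverse where necessary, we may assume $\delta_n:=1/\|h_n^{-1}\|\to0$. The singular value decomposition gives orthogonal unit vectors $a_n,\xi_n$ with
$$|h_na_n|=\delta_n,\qquad|h_nu|\ge\|h_n\|\,|\xi_n\cdot u|\quad\text{for all }u.$$
Pass to a subsequence along which $a_n\to a$ and $\xi_n\to\xi$.

By continuity and inner regularity, we may assume that the supports $K_j$ of the $x_j$ are compact and that the sets $\xi\cdot K_j$ are disjoint. For large $n$, the sets $\xi_n\cdot K_j$ are then at mutual distance at least some $c>0$. Since $a_n\perp\xi_n$, the signal $y_n=\sum_jT_{s_ja_n}x_j$ has the same norm as $x$. Therefore
$$\rho(x,y_n)\le\varepsilon+\rho\Big(\sum_jL_{h_n}x_j,\ \sum_jT_{s_jh_na_n}L_{h_n}x_j\Big).$$
The last term tends to zero by Lemma 3.2 with $\Delta_n=c\|h_n\|$. Finally, $y_n\to\sum_jT_{s_ja}x_j$. ∎

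Sliding slabs does not change the order of the pixels on a line parallel to $a$. The key step is to combine it with microscopic moves across the slabs, which give each piece of a mosaic its own set of slabs.

**Lemma 3.4 (Interlacing).** *We have $\beta(\mathbb Ra)\le3\varepsilon$.*

*Proof.* Let $x=\sum_{j<m}x_j$ and $y=\sum_{j<m}T_{s_ja}x_j$ be an $\mathbb Ra$-pair of norm at most one. Fix $R$ larger than the diameter of the union of their supports. For $\delta>0$ and $0\le i<m$, let $e_i$ be the indicator of
$$\{u:\lfloor\xi\cdot u/\delta\rfloor\equiv i \pmod m\}.$$
Each $e_i$ is invariant under translations along $a$, and $T_{(j-i)\delta\xi}e_i=e_j$. Define
$$x'=\sum_{i,j}T_{iRa}(e_ix_j),\qquad x''=\sum_{i,j}T_{(j-i)\delta\xi}\,T_{iRa}(e_ix_j).$$
Define $y',y''$ in the same way from the pieces $T_{s_ja}x_j$.

Lemma 3.3 gives $\rho(x,x')\le\varepsilon$ and $\rho(y,y')\le\varepsilon$.

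The $m^2$ pieces of $x'$ lie in the disjoint compact sets $\operatorname{supp}x_j+iRa$, which do not depend on $\delta$. Hence $\|x''\|=\|x\|$ for small $\delta$, and Lemma 3.2 gives $\rho(x',x'')\to0$ as $\delta\to0$. Likewise $\rho(y',y'')\to0$.

All terms of $x''$ with second index $j$ live on $\{e_j=1\}$. Consequently $y''=\sum_jT_{s_ja}(e_jx'')$, and Lemma 3.3 gives $\rho(x'',y'')\le\varepsilon$. Add the five bounds and let $\delta\to0$. ∎

**Theorem 3.5 (Collapse to histograms).** *Let $H$ be non-conformal and let $\Phi$ be continuous and stable. Then*
$$\beta(W_H)\le4^d\varepsilon.$$
*If $C_2=0$, then $\beta(\mathbb R^d)\le6\varepsilon$. In particular, an admissible $\Phi$ is a function of $\nu_x^{W_H}$, and a function of $\nu_x^{\mathbb R^d}$ if $C_2=0$.*

*Proof.* Suppose that $W$ contains $a$ but does not contain $W_H$. We find $W'\supsetneq W$ with
$$\beta(W')\le3\beta(W)+\varepsilon.\tag{4}$$
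Starting from $W=\mathbb Ra$, at most $d-1$ such steps reach a subspace containing $W_H$. Together with Lemma 3.4, this gives the first bound.

*Case 1: $hW\ne W$ for some $h\in H$.* Put $W'=W+hW$. Since $L_h^{-1}$ maps $hW$-pairs to $W$-pairs, $\beta(hW)\le\beta(W)+\varepsilon$. Take a $W'$-pair with displacements $w_j+w_j'$, where $w_j\in W$ and $w_j'\in hW$. For large $R$, consecutive members of
$$\sum_jx_j,\qquad\sum_jT_{jRa}x_j,\qquad\sum_jT_{jRa+w_j'}x_j,\qquad\sum_jT_{w_j+w_j'}x_j$$
form a $W$-pair, an $hW$-pair and a $W$-pair. This proves (4).

*Case 2: $W$ is $H$-invariant.* The action on $\mathbb R^d/W$ is represented by $\bar h=ph|_{W^\perp}$. It is unbounded, because $W\not\supseteq W_H$. Choose $h_n\in H$ and unit vectors $b_n\in W^\perp$ with
$$|\bar h_nb_n|=1/\|\bar h_n^{-1}\|\to0,\qquad b_n\to b.$$
Put $W'=W+\mathbb Rb$. Take a $W'$-pair $x=\sum_jx_j$, $y=\sum_jT_{w_j+s_jb}x_j$ of norm at most one. The signals $y_n=\sum_jT_{w_j+s_jb_n}x_j$ tend to $y$ and are mosaics for large $n$. Set
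$$X_n=\sum_jT_{jR_na}L_{h_n}x_j,\qquad Y_n=\sum_jT_{s_j\bar h_nb_n}T_{jR_na}L_{h_n}x_j,\tag{5}$$
with $R_n$ so large that the pieces of $X_n$ are at mutual distance at least one. Lemma 3.2 gives $\rho(X_n,Y_n)\to0$.

Since $h_nw_j$ and $h_nb_n-\bar h_nb_n$ lie in $W$, both $(L_{h_n}x,X_n)$ and $(L_{h_n}y_n,Y_n)$ are $W$-pairs for large $n$. Hence $\rho(x,y_n)\le\varepsilon+2\beta(W)+o(1)$, which proves (4).

Now let $C_2=0$, and take an $\mathbb R^d$-pair with displacements $w_j$. As $R\to\infty$, Lemma 3.2 gives
$$\rho\Big(\sum_jT_{jRa}x_j,\ \sum_jT_{jRa+w_j}x_j\Big)\to0.$$
Thus $\beta(\mathbb R^d)\le2\beta(\mathbb Ra)\le6\varepsilon$.

If $\Phi$ is admissible, then $x\mapsto\Phi(rx)$ is stable and has $\varepsilon=0$ for every $r>0$. This gives the last assertion for signals of any norm. ∎

Stability of deep networks is usually proved by bounding the commutator of each layer with $L_\tau$. That estimate is subject to the same obstruction.

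**Corollary 3.6.** *Let $H$ be non-conformal. Let $F:L^2(\mathbb R^d,E)\to L^2(\mathbb R^d,E')$ be continuous, commute with actions of the form (1), and satisfy $\|F(x)\|\le C\|x\|$ and*
$$\|F(L_\tau x)-L_\tau F(x)\|\le\big(C_1\|\nabla\tau\|_\infty+C_2\|\tau\|_\infty\big)\|x\|.$$
*Then $F(x\circ\theta)=F(x)\circ\theta$ for every measure-preserving bijection $\theta$ with $\theta(u)-u\in W_H$ for all $u$. If $C_2=0$, this holds for every measure-preserving bijection.*

*Proof.* The function $\Phi(x,y)=\|F(x)-y\|$ on $L^2(\mathbb R^d,E\oplus E')$ is continuous and invariant. By (3) it is stable, with the same $C_2$. The signals $(x,F(x))$ and $(x\circ\theta,F(x)\circ\theta)$ have the same histogram, and $\Phi$ vanishes at the first. Apply Theorem 3.5. ∎

### 3.1 Band-limited signals

One may hope to avoid the collapse by letting the stability constant grow slowly with the resolution. Let $C_\Phi(\Omega)$ be the least constant such that (2) holds with $C_1=C_2=C_\Phi(\Omega)$ for all signals with spectrum in the ball of radius $\Omega$. Integrating along $u-s\tau(u)$ gives $\|L_\tau x-x\|\le2^{d/2}\|\tau\|_\infty\|\nabla x\|$. So every non-expansive map, including the identity, has $C_\Phi(\Omega)\le2^{d/2}\Omega$.

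**Theorem 3.7.** *Let $H$ be unbounded, with $|\det h|=1$ for all $h\in H$. Let $\Phi$ be non-expansive and equivariant. If $\Phi$ separates some two signals with the same $W_H$-histogram, then there is $c>0$ such that $C_\Phi(\Omega)\ge c\,\Omega$ for all large $\Omega$.*

*Proof.* Suppose that $C_\Phi(\Omega_n)=o(\Omega_n)$ along some $\Omega_n\to\infty$. Put $\delta_n=[\Omega_n(1+C_\Phi(\Omega_n))]^{-1/2}$, so that
$$\delta_n\to0,\qquad\Omega_n\delta_n\to\infty,\qquad C_\Phi(\Omega_n)\delta_n\to0.$$
Call a sequence $(x_n)$ *resolved* if $\|T_{c_n}x_n-x_n\|\to0$ whenever $|c_n|=o(\delta_n)$. Translates and finite sums of resolved sequences are resolved.

The conclusion of Lemma 3.2 holds for these $\delta_n$ whenever $(x_n)$ is resolved and $\inf\Delta_n>0$. Indeed, take a Schwartz function $\kappa$ with integral one and spectrum in the unit ball, and put $z_n=\int\kappa(c)T_{c/\Omega_n}x_n\,dc$. Dominated convergence gives $\|z_n-x_n\|\to0$. For the fields $\tau_n$ of that lemma,
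$$\rho(L_{\tau_n}x_n,x_n)\le(1+2^{d/2})\|z_n-x_n\|+C_\Phi(\Omega_n)\,O(\delta_n)\to0.$$

Next, every unbounded matrix group $\Gamma$ contains elements with $\|h_n^{-1}\|\asymp1/\delta_n$. To see this, choose a finitely generated subgroup whose space of invariant quadratic forms has minimal dimension. These forms are then invariant under all of $\Gamma$. None is positive definite, so the subgroup is unbounded. Multiplying its generators one at a time changes norms by bounded factors, which gives the claim.

We now repeat the proof of Theorem 3.5 with $\varepsilon=0$, checking each use of Lemma 3.2.

- In Lemma 3.3, choose $\|h_n^{-1}\|\asymp1/\delta_n$. Then $(L_{h_n}x)$ is resolved, because $\|T_cL_hx-L_hx\|=\|T_{h^{-1}c}x-x\|$. Also $\inf\Delta_n>0$, because $\|h_n\|\ge1$.

- In Lemma 3.4, take $\delta=\delta_n$. The pieces $e_ix_j$ are resolved. Indeed, $x_j$ is bounded with compact support, and within a fixed ball $T_ce_i$ differs from $e_i$ on a set of volume $O(|c|/\delta_n)$.

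- In Case 2 we know that $\beta(W)=0$. Choose $\|\bar h_n^{-1}\|\asymp1/\delta_n$ with $|\det\bar h_n|\le1$. If all $|\det\bar h|$ equal one, the claim above does this. Otherwise use powers of an element with $|\det\bar h|<1$. Let $k_n=t_nI_W\oplus\bar h_n$, where $t_n\ge1$ makes $|\det k_n|=1$. In (5), replace $L_{h_n}x_j$ by $\pi(h_n)\,x_j\circ k_n^{-1}$, and enlarge $R_n$ if necessary. Since $pk_n=ph_n$, the $W$-histograms are unchanged, and so are the values of $\Phi$. The new sequence is resolved, because $\|k_n^{-1}\|=O(1/\delta_n)$.

Thus $\beta(W_H)=0$. Applying this to $\Phi(r\,\cdot)/r$ for every $r>0$ contradicts the hypothesis. ∎

## 4. Optimal Equivariant Networks in RKHSs

On a separable Hilbert space, let $\gamma$ denote the feature map of the Gaussian kernel $e^{-|w-w'|^2/2}$. It is $C^1$ and non-expansive, with $\|\gamma(w)\|=1$ and $\gamma(w,w')=\gamma(w)\otimes\gamma(w')$. Isometries of the underlying space induce linear isometries of the RKHS. The integral $\int\gamma\,d\mu$ determines a finite measure $\mu$ (Lemma A.1).

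Both networks below have the form
$$\Phi(x)=\frac{\Psi(x)}{4\|x\|},\qquad\Phi(0)=0,\tag{6}$$
where
$$\|\Psi(x)\|\le\|x\|^2,\qquad\|\Psi(x)-\Psi(y)\|\le3\max(\|x\|,\|y\|)\,\|x-y\|.\tag{7}$$
Such a $\Phi$ is non-expansive, since for $0<\|y\|\le\|x\|$,
$$4\|\Phi(x)-\Phi(y)\|\le\frac{\|\Psi(x)-\Psi(y)\|}{\|x\|}+\|y\|^2\Big(\frac1{\|y\|}-\frac1{\|x\|}\Big)\le4\|x-y\|.\tag{8}$$

### 4.1 Construction of the histogram network

**Proposition 4.1.** *Let $W=W_H$ or $W=\mathbb R^d$. There is a non-expansive admissible $\Phi$ such that $\Phi(x)=\Phi(y)$ if and only if $\nu_x^W=\nu_y^W$. For $W=\mathbb R^d$ it has $C_2=0$.*

*Proof.* Give $W^\perp$ an inner product preserved by all $\bar h$, and set
$$\Psi(x)=\int|x(u)|^2\,\gamma\Big(pu,\ \log|x(u)|,\ \frac{x(u)}{|x(u)|}\Big)\,du.$$
The map $z\mapsto|z|^2\gamma(\log|z|,z/|z|)$, extended by zero at the origin, has derivative of norm at most $3|z|$. This gives (7).

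By Lemma A.1, $\Phi(x)$ determines $\nu_x^W/\|x\|$. This measure has mass $\|x\|$, so it determines $\nu_x^W$. The converse is clear.

The element $(b,h)$ acts on the three arguments of $\gamma$ by the isometry
$$(\bar u,\ell,e)\mapsto\big(\bar h\bar u+pb,\ \ell-\tfrac12\log|\det h|,\ \pi(h)e\big),$$
so $\Phi$ is equivariant. The change of variables $u\mapsto u-\tau(u)$ gives
$$\|\Psi(L_\tau x)-\Psi(x)\|\le C\big(\|\nabla\tau\|_\infty+\|p\tau\|_\infty\big)\|x\|^2.$$
Together with (3) and the first inequality of (8), this proves stability. ∎

### 4.2 Construction of a CKN for conformal groups

After a linear change of coordinates we may assume $H\subseteq CO(d)$. For non-expansive maps this only changes the constants in (2), because (2) is automatic when $\|\nabla\tau\|_\infty$ is bounded below. Let $H$ be closed, with Lie algebra $\mathfrak h$. Distances between matrices use the Frobenius norm, which also defines a bi-invariant metric on $CO(d)$.

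The network lives on the similarity group $\mathbb S=\mathbb R^d\rtimes CO(d)$. Its elements are $g=(b,h)$ with $h=tk$, and its left Haar measure is $dg=t^{-d-1}db\,dt\,dk$, where $dk$ has mass one. A diffeomorphism $\phi$ acts isometrically by
$$U_\phi x=|\det\nabla\phi^{-1}|^{1/2}\,x\circ\phi^{-1}.$$
For $\phi=g$ this is (1) with trivial $\pi$. For scalar $f$ we write $\langle x,f\rangle=\int xf\,du\in E$.

**Patch extraction operator.** Let $\psi$ be the Laplacian of a Gaussian, normalized by $\int_0^\infty|\hat\psi(t\xi)|^2dt/t=1$ for $\xi\ne0$. Let $S$ be the unit ball with normalized measure. Define
$$Px(g)=\big(\langle x,U_gT_s\psi\rangle\big)_{s\in S}\in\mathcal P:=L^2(S,E).$$
By Plancherel's theorem, $P:\mathcal X\to L^2(\mathbb S,\mathcal P)$ is an isometry. The function $Px$ is smooth, and $P(U_{g_0}x)(g)=Px(g_0^{-1}g)$. For each $g$, the map $x\mapsto Px(g)$ is injective, because $\psi*x$ is real analytic and $\hat\psi\neq0$ almost everywhere.

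**Kernel mapping operator.** Put $\varphi(z)=\|z\|^2\gamma(z/\|z\|)$ and $\varphi(0)=0$. This is the exponential kernel mapping of CKNs, with homogeneity two. It is $C^1$, and $\|D\varphi(z)\|\le3\|z\|$.

**Pooling operator.** Choose a non-expansive map $\iota$ from $CO(d)$ to a separable Hilbert space such that $\iota(h)=\iota(h')$ exactly when $Hh=Hh'$. For $H=\{I\}$, take $\iota(tk)=(\log t,k)$. Otherwise take
$$\iota(h)=\big(2^{-j}\min\{1,\operatorname{dist}(h,Hh_j)\}\big)_{j\ge1},$$
where $(h_j)$ is dense in $CO(d)$. Set
$$\Psi(x)=\int_{\mathbb S}\varphi\big(Px(g)\big)\otimes\gamma\big(\iota(h)\big)\,dg,$$
and define $\Phi_H$ by (6). The Cauchy–Schwarz inequality gives (7), so $\Phi_H$ is non-expansive.

**Strain.** For a smooth vector field $v$ with $v$ and $\nabla v$ bounded, put
$$|v|_H=\sup_u\operatorname{dist}\big(\nabla v(u),\mathfrak h\big),\qquad\mathcal D_v=v\cdot\nabla+\tfrac12\operatorname{div}v.$$
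The operator $\mathcal D_v$ is skew-symmetric. Let $\Pi$ be the orthogonal projection onto the Lie algebra of $CO(d)$. Fix an even smooth probability density $\eta$ supported in the unit ball, and write $\eta_t=t^{-d}\eta(\cdot/t)$. At position $b$ and scale $t$, we approximate $v$ by the infinitesimal similarity
$$\alpha_{b,t}(u)=(\eta_t*v)(b)+X_{b,t}(u-b),\qquad X_{b,t}=\Pi(\eta_t*\nabla v)(b).$$

**Lemma 4.2.** *We have $\|\nabla v\|_{BMO}\le C|v|_H$. Moreover, for $x\in C_c^\infty$, the function*
$$Qx(g)=\big(\langle x,\mathcal D_{v-\alpha_{b,t}}U_gT_s\psi\rangle\big)_{s\in S}$$
*satisfies $\|Qx\|_{L^2(\mathbb S,\mathcal P)}\le C|v|_H\|x\|$. The constants depend only on $d$.*

The proof is in Appendix B.

**Theorem 4.3 (Complete stable invariants).**

*(i) $\Phi_H(x)=\Phi_H(y)$ if and only if $y=U_gx$ for some $g\in\mathbb R^d\rtimes H$.*

*(ii) Let $\phi_\sigma$, $0\le\sigma\le1$, be the flow of a smooth time-dependent field $v_\sigma$, with $v_\sigma$ and $\nabla v_\sigma$ uniformly bounded. Then*
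$$\|\Phi_H(U_{\phi_1}x)-\Phi_H(x)\|\le C_d\,\|x\|\int_0^1|v_\sigma|_H\,d\sigma.$$

*(iii) $\Phi_H$ satisfies (2) with $C_2=0$ and with $C_1$ depending only on $d$.*

*(iv) $\Phi_{\{I\}}$ is admissible for every subgroup of $CO(d)$ and every $\pi$. It identifies exactly the translates of a signal.*

*Proof.* (i) Invariance follows from the left invariance of $dg$ and the choice of $\iota$. For $x\ne0$, let $\mu_x$ be the image of the measure $\|Px(g)\|^2dg$ under the continuous map
$$g\mapsto\big(Px(g)/\|Px(g)\|,\ \iota(h)\big).$$
Then $\Psi(x)=\int\gamma\,d\mu_x$. The measure $\mu_x$ has mass $\|x\|^2$ and is carried by the $\sigma$-compact range of this map. In particular, $\Phi_H(x)\ne0$.

Suppose that $\Phi_H(x)=\Phi_H(y)\ne0$. Lemma A.1 gives $\mu_x/\|x\|=\mu_y/\|y\|$. Hence $\|x\|=\|y\|$ and the two ranges meet. So $Px(g)=cPy(g')$ for some $c>0$ and some $g,g'$ with $Hh=Hh'$. Injectivity gives $U_g^{-1}x=cU_{g'}^{-1}y$, and comparing norms gives $c=1$. Thus $y=U_{g'g^{-1}}x$, where the linear part $h'h^{-1}$ lies in $H$.

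(ii) By continuity we may take $x\in C_c^\infty$. The curve $x_\sigma=U_{\phi_\sigma}x$ stays in $C_c^\infty$, has constant norm, and satisfies $\partial_\sigma x_\sigma=-\mathcal D_{v_\sigma}x_\sigma$. The map $\Psi$ is locally Lipschitz, and dominated convergence allows differentiation under its integral. It therefore suffices to prove
$$\|D\Psi(x)[\mathcal D_vx]\|\le C|v|_H\|x\|^2.\tag{9}$$

Lift $v$ to the vector field $V$ on $\mathbb S$ given by
$$\dot b=(\eta_t*v)(b),\qquad\dot h=X_{b,t}h.$$
At $g$, this is the velocity of $g$ followed by the flow of $\alpha_{b,t}$. Hence $V(U_gf)=-\mathcal D_{\alpha_{b,t}}U_gf$ for Schwartz functions $f$. With $z=Px$, skew-symmetry gives
$$P(\mathcal D_vx)=Vz-Qx.\tag{10}$$
In particular $Vz\in L^2(\mathbb S,\mathcal P)$.

We next compute the divergence of $V$ for Haar measure. Put $\lambda=\frac1d(\eta_t*\operatorname{div}v)(b)$. Then $\dot t=\lambda t$ and $\dot k=(X_{b,t}-\lambda I)k$. For fixed $(b,t)$, the last field preserves $dk$. Therefore
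$$\operatorname{div}V=\eta_t*\operatorname{div}v+t^{d+1}\partial_t(t^{-d}\lambda)=t\,\partial_t\lambda.$$
The kernel $t\partial_t\eta_t$ has integral zero, size $O(t^{-d})$, and support in the ball of radius $t$. So $|\operatorname{div}V|\le C\|\nabla v\|_{BMO}\le C|v|_H$.

The function $\theta(g)=\gamma(\iota(h))$ is non-expansive in $h$ and constant on each coset $Hh$. Averaging and applying $\Pi$ do not increase the distance to $\mathfrak h$. Thus, almost everywhere,
$$\|V\theta\|\le\operatorname{dist}(X_{b,t},\mathfrak h)\le|v|_H.$$

Now insert (10) and integrate by parts:
$$D\Psi(x)[\mathcal D_vx]=-\int\varphi(z)\otimes\big(\theta\operatorname{div}V+V\theta\big)\,dg-\int D\varphi(z)[Qx]\otimes\theta\,dg.$$
To justify this, use compactly supported cutoffs $\chi(b/n,(\log t)/n)$. Their $V$-derivatives are $O(1/n)$, while $\varphi(z)$ and $V\varphi(z)$ are integrable. Since $\int\|\varphi(z)\|\,dg=\|x\|^2$, the bounds above and Lemma 4.2 give (9).

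(iii) For smooth $\tau$, apply (ii) to $\phi_\sigma=\mathrm{id}-\sigma\tau$ and the signal $U_{\phi_1}^{-1}x$. The velocity $-\tau\circ\phi_\sigma^{-1}$ has gradient at most $2\|\nabla\tau\|_\infty$. Moreover, $U_{\phi_1}^{-1}x=\det(I-\nabla\tau)^{1/2}L_\tau x$ is within $C\|\nabla\tau\|_\infty\|x\|$ of $L_\tau x$. This proves (2). Mollification extends it to $C^1$ fields.

(iv) For $g_0=(b_0,h_0)$ with $h_0=t_0k_0$, the measure $\mu_{L_{g_0}x}$ is the image of $\mu_x$ under the isometry
$$(z,\ell,k)\mapsto(\pi(h_0)z,\ \ell+\log t_0,\ k_0k).$$
This gives equivariance. The rest follows from (i) and (iii). ∎

Part (ii) shows how symmetry improves stability: the nearest element of $\mathfrak h$ may vary from point to point. For example, let $J$ be the planar quarter turn, and put $v(u)=f(\log|u|)Ju$, where $f$ decreases smoothly from one to zero over a bounded interval and $|f'|\le\delta$. Then $|v|_{SO(2)}\le\delta$, although $\|\nabla v-X\|_\infty\ge1/2$ for every constant matrix $X$.

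**Corollary 4.4.** *Let $d=2$ and $H=CO(2)$. For every $K$-quasiconformal homeomorphism $\phi$ of the plane,*
$$\|\Phi_H(U_\phi x)-\Phi_H(x)\|\le C\,(\log K)\,\|x\|.$$

*Proof.* The Beltrami coefficient $q$ of $\phi$ satisfies $|q|\le(K-1)/(K+1)$. First let $q\in C_c^\infty$. The principal solutions $\phi_\sigma(u)=u+O(1/|u|)$ of $\bar\partial\phi_\sigma=\sigma q\,\partial\phi_\sigma$ form a smooth isotopy, and $\phi$ is $\phi_1$ followed by a similarity (Astala et al., 2009, Chapter 5). The velocity $v_\sigma$ is holomorphic and $O(1/|u|)$ near infinity. Differentiating the equation in $\sigma$ gives
$$|\bar\partial v_\sigma|\circ\phi_\sigma=\frac{|q|}{1-\sigma^2|q|^2}.$$
Since $|v|_H=\sqrt2\,\|\bar\partial v\|_\infty$, we get $\int_0^1|v_\sigma|_H\,d\sigma\le(\log K)/\sqrt2$. Apply Theorem 4.3.

In general, approximate $q$ almost everywhere by smooth compactly supported coefficients with the same bound. The solutions $\phi^{(n)}$ that agree with $\phi$ at two points converge to $\phi$ locally uniformly and in $W^{1,2}_{\rm loc}$ (Ahlfors & Bers, 1960). Hence the isometries $U_{\phi^{(n)}}^{-1}$ converge strongly to $U_\phi^{-1}$, and the bound passes to the limit. ∎

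Finally, we settle when an RKHS norm can control the stability of a class of invariant predictors that is rich enough to separate orbits.

**Corollary 4.5.** *Let $H\subseteq GL(d)$ be closed and $\pi$ trivial. Continuous, stable, $G$-invariant real functions separate the $G$-orbits in $\mathcal X$ if and only if $H$ is conformal. In that case, every $f$ in the RKHS of the kernel $\exp(-\|\Phi_H(x)-\Phi_H(y)\|^2/2)$ is invariant and satisfies*
$$|f(L_\tau x)-f(x)|\le C\|f\|\,\|\nabla\tau\|_\infty\|x\|.$$
*These functions approximate every continuous invariant function uniformly on compact sets.*

*Proof.* If $H$ is not conformal, cut a cube in two and pull the halves apart along $W_H$. The two shapes give signals in different orbits with the same $W_H$-histogram, so Theorem 3.5 applies.

If $H$ is conformal, write $f=\langle w,\gamma(\Phi_H(\cdot))\rangle$ with $\|w\|=\|f\|$. Separation, invariance and stability follow from Theorem 4.3. On a compact set $\mathcal K$, Theorem 4.3(i) shows that a continuous invariant function factors through a continuous function on $\Phi_H(\mathcal K)$. By Lemma A.1 and the Hahn–Banach theorem, the Gaussian RKHS is dense in $C(\Phi_H(\mathcal K))$. ∎

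## 5. Conclusion and Future Work Directions

We have classified the information available to stable equivariant representations of $\mathbb R^d\rtimes H$. Closed conformal groups admit complete invariants, with a stability bound that improves as the Lie algebra grows. Every other group reduces signals to histograms along $W_H$.

A continuous model that recognizes shapes under affine or Lorentz transformations must therefore give up one of our hypotheses. It can restrict the range of the transformations, use a non-isometric action on its features, or be stable only on a restricted class of signals. For the volume-preserving groups, Theorem 3.7 shows that band-limitation yields only the order of stability that raw pixels already have.

Our proofs use the linear structure of $\mathbb R^d$, and we have not obtained a classification on general homogeneous spaces or for gauge equivariant networks. We also prove no quantitative lower bound on how well $\Phi_H$ separates distinct orbits. Both are natural next questions.

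## A. Mathematical Tools

The following fact is known (see Ziegel et al., 2024).

**Lemma A.1.** *If $\mu$ is a finite signed Borel measure on a separable Hilbert space and $\int\gamma\,d\mu=0$, then $\mu=0$.*

*Proof.* Pairing with $\gamma(sw)$ gives $\int e^{s\langle w,z\rangle}e^{-|z|^2/2}d\mu(z)=0$ for all real $s$. The integral is entire in $s$, so it also vanishes at $s=i$. The measure $e^{-|z|^2/2}\mu$ therefore has zero Fourier transform. ∎

We also use five classical results. The first three are in Stein (1993, Chapters IV–VI). Here $\zeta$ ranges over a bounded set of Schwartz functions with integral zero, and $\zeta_{b,t}(u)=t^{-d}\zeta((u-b)/t)$. A measure on $\mathbb R^d\times(0,\infty)$ is *Carleson with constant $A$* if it gives mass at most $A|B|$ to $B\times(0,r)$ for every ball $B$ of radius $r$.

**(F1) Singular integrals.** A Fourier multiplier $\mathcal T$ whose symbol is smooth away from zero and homogeneous of degree zero satisfies $\|\mathcal Tf\|_{BMO}\le C\|f\|_\infty$ on $L^2\cap L^\infty$.

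**(F2) John–Nirenberg.** For finite $q$, the $L^q$ mean oscillation of $f$ on any ball is at most $C_q\|f\|_{BMO}$. If $f$ is real and $\|f\|_{BMO}\le c_d$, then $e^f$ is an $A_2$ weight with constant at most $C_d$.

**(F3) Fefferman–Stein.** The measure $|\langle f,\zeta_{b,t}\rangle|^2\,db\,dt/t$ is Carleson with constant $C\|f\|_{BMO}^2$.

**(F4) Weighted area integral** (see Wilson, 2007). For $w\in A_2$, with $C$ controlled by the $A_2$ constant,
$$\int\Big(\iint_{|u-b|<t}|\langle f,\zeta_{b,t}\rangle|^2\,\frac{db\,dt}{t^{d+1}}\Big)w(u)\,du\le C\int|f|^2w.$$

**(F5) $T(1)$ theorem for square functions** (Christ & Journé, 1987). Suppose that
$$|k_{b,t}(u)|\le\frac{At^{1/2}}{(t+|u-b|)^{d+1/2}},\qquad|k_{b,t}(u+c)-k_{b,t}(u)|\le\frac{A|c|^{1/2}}{(t+|u-b|)^{d+1/2}}\quad(|c|\le t),$$
and that $|\int k_{b,t}|^2\,db\,dt/t$ is Carleson with constant $A^2$. Then
$$\iint|\langle f,k_{b,t}\rangle|^2\,\frac{db\,dt}t\le CA^2\|f\|^2.$$

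## B. Proof of Lemma 4.2

By homogeneity, assume $|v|_H\le1$. The conformal strain
$$\mathcal Ev=(I-\Pi)\nabla v=\tfrac12(\nabla v+\nabla v^\top)-\tfrac1d(\operatorname{div}v)I$$
then satisfies $\|\mathcal Ev\|_\infty\le1$.

**The BMO bound.** The symbol of $\mathcal E$ is injective for $\xi\ne0$, because
$$|\mathcal E(\xi)w|^2=\tfrac12|\xi|^2|w|^2+\big(\tfrac12-\tfrac1d\big)|\xi\cdot w|^2.$$
For compactly supported $v$, the gradient $\nabla v$ is therefore obtained from $\mathcal Ev$ by a multiplier as in (F1). For bounded $v$, apply this to $\chi(\cdot/n)v$, where $\chi$ is a cutoff equal to one near zero. This field has strain at most $1+O(1/n)$ and agrees with $v$ on any given ball for large $n$. Hence $\|\nabla v\|_{BMO}\le C$.

**Reduction.** Expanding in a basis of $E$, we may take $x$ scalar. Fix $k\in O(d)$ and $s\in S$, and put $\zeta=T_{ks}\psi$. These functions form a bounded set in the Schwartz space and have integral zero. Since $\psi$ is radial, $U_gT_s\psi=t^{d/2}\zeta_{b,t}$.

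Write $r=v-\alpha_{b,t}$, $\omega=\operatorname{div}v$ and $\omega_t=\eta_t*\omega$. Then $\operatorname{div}r=\omega-\omega_t(b)$, so
$$\mathcal D_r\zeta_{b,t}=r\cdot\nabla\zeta_{b,t}+\tfrac12\big(\omega-\omega_t(b)\big)\zeta_{b,t}.$$
It suffices to show that the pairing of $x$ with each term has norm at most $C\|x\|$ in $L^2(db\,dt/t)$, uniformly in $k$ and $s$.

**The first term.** Put $\tilde r(u)=r(b+tu)/t$. Since $\eta$ is even,
$$\int\eta\,\tilde r=0,\qquad\Big|\int\eta\,\nabla\tilde r\Big|=|(\eta_t*\mathcal Ev)(b)|\le1,\qquad\|\nabla\tilde r\|_{BMO}\le C.$$
By (F2) and comparison of means on dyadic balls, the $L^{2d}$ average of $\nabla\tilde r$ on the ball $|u|\le R$ is at most $C\log(2R)$ for $R\ge1$. Morrey's inequality then bounds the $C^{1/2}$ norm of $\tilde r$ on that ball by $CR^2$.

Since $\zeta$ is a Schwartz function, the kernel
$$k_{b,t}(u)=r(u)\cdot\nabla\zeta_{b,t}(u)=t^{-d}(\tilde r\cdot\nabla\zeta)\big((u-b)/t\big)$$
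satisfies both pointwise conditions of (F5). Integration by parts and $\int\zeta=0$ give $\int k_{b,t}=-\langle\omega,\zeta_{b,t}\rangle$. The Carleson condition follows from (F3), and (F5) gives the required bound.

**The second term.** We use the Cauchy integral argument of Coifman et al. (1976). The quantity $\langle x,(\omega-\omega_t(b))\zeta_{b,t}\rangle$ is the derivative at $z=0$ of the entire function
$$J_z(b,t)=e^{-z\omega_t(b)}\langle e^{z\omega}x,\zeta_{b,t}\rangle.$$
Let $|z|=c$, where $c$ is a small constant depending on $d$. By (F2), $w=e^{-2(\operatorname{Re}z)\omega}$ has bounded $A_2$ constant. Jensen's inequality gives
$$|e^{-z\omega_t(b)}|^2\le(\eta_t*w)(b)\le Ct^{-d}\int_{|u-b|<t}w(u)\,du.$$
Fubini's theorem and (F4) now yield
$$\iint|J_z(b,t)|^2\,\frac{db\,dt}t\le C\int|e^{z\omega}x|^2w=C\|x\|^2.$$
Cauchy's formula on the circle $|z|=c$ gives the same bound, up to a constant, for the derivative at zero. ∎
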